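# DENSITY DECONVOLUTION WITH INTERLEAVED NOISE MEASUREMENTS: OPTIMAL CALIBRATION STRATEGIES UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ readings $Y_j=d_jX_j+\varepsilon_j$, where the $X_j$ are i.i.d. with density $f$. The experimenter chooses between a measurement ($d_j=1$) and a reading of pure noise ($d_j=0$), possibly in view of the previous readings. For centered Gaussian noise with any known covariance matrix and bounded variances, we determine up to constants the minimax $\mathbb L^2$-risk on Sobolev balls, over all sequential strategies and all estimators. A schedule fixed in advance is always optimal in order. For stationary Gaussian noise whose spectral density has finitely many zeros, of order $\beta>1$, the optimal rate for smoothness $\delta$ is $N^{-2\delta/(2\delta+2\gamma+1)}$ with $\gamma=1/(\beta-1)$. For the same noise, a preliminary noise sample of any size gives at best a logarithmic rate. Lastly, we build a procedure which reaches this polynomial rate up to a logarithmic factor without knowing the noise distribution or the smoothness of $f$.

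**Keywords.** Adaptive estimation. Calibration. Correlated noise. Deconvolution. Minimax rates. Sequential design.

## 1. Introduction

We work with the model
$$Y_j=d_jX_j+\varepsilon_j,\qquad d_j\in\{0,1\},\qquad j=1,\dots,N.\tag{1}$$
The $X_j$ are i.i.d. with unknown density $f$ and are independent of the noise $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$. The $d_j$ are chosen by the experimenter. We call reading $j$ a *measurement* if $d_j=1$ and a *blank* if $d_j=0$. The problem is to choose both the $d_j$ and an estimator of $f$.

Comte and Lacour (2011) study the design in which $M$ blanks precede $n$ measurements, with i.i.d. errors. It is motivated by instruments which can be run without any signal. The blanks replace the unknown noise distribution, and the goal is to recover the rate available when that distribution is known. Diggle and Hall (1993), Neumann (1997), Johannes (2009), Johannes and Schwarz (2013) and Kappus and Mabon (2014) use the same benchmark. For Gaussian errors and Sobolev smoothness it is logarithmic (Carroll and Hall (1988), Fan (1991)).

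However, an instrument which can record blanks before the experiment can often record them during it, and its successive errors are often correlated. A blank then carries information on the neighbouring errors themselves, which their distribution does not provide. Each blank also takes the place of a measurement. Thus the question of how many blanks are needed is part of a larger one: when should they be recorded, and what is the smallest risk that any calibration strategy can give?

We solve this problem, up to constants, for centered Gaussian noise with a known covariance and bounded variances. For a set $A$ of times, let $\sigma^2(A)$ be the largest mean square error made when an $\varepsilon_i$, $i\in A$, is interpolated from the errors outside $A$. Theorem 1 states that the optimal risk on a Sobolev ball of regularity $\delta$ has the order of
$$1\wedge\inf_{A,\,m}\Big\{m^{-2\delta}+\frac{m\,e^{m^2\sigma^2(A)}}{|A|}\Big\}.$$
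The result is nonasymptotic and requires neither stationarity nor mixing. For example, let $\varepsilon_j=\eta_j-\eta_{j-1}$ with $\eta$ a Gaussian white noise. The optimal rate is then $N^{-2\delta/(2\delta+3)}$. If the blanks all come first, no estimator does better than $(\log n)^{-\delta}$, even with a known noise distribution.

Let us situate this result. Deconvolution for dependent sequences is studied by Masry (1991), Comte et al. (2008) and Kulik (2008), with estimators built on the marginal distribution of the errors. Han and Zhang (2026) consider empirical Bayes estimation with correlated Gaussian errors. Subtracting a background estimated from interleaved blanks is an old experimental technique, known as chopping in infrared astronomy (see Bertero et al. (1999)). The interpolation of stationary sequences goes back to Kolmogorov (1941). Our upper bound combines these two classical ideas with the restricted invertibility theorem of Bourgain and Tzafriri (1987).

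We know of no earlier minimax theory for the placement of the blanks, and our main contribution is the lower bound. It has to account for two possibilities which the upper bound ignores: the measurements also carry information on the noise, and the schedule may react to the data.

Section 2 defines the strategies and the estimator. Section 3 gives the optimal risk, its spectral form and the resulting rates. Section 4 treats noise with unknown distribution. The proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notations

We write $[N]=\{1,\dots,N\}$ and $A^c=[N]\setminus A$. Subvectors and submatrices are denoted by $y_A$ and $\Gamma_{AA}$. The Euclidean norm is $|y|$, and $\preceq$ is the usual order on symmetric matrices. The symbol $\|\cdot\|$ stands for the $\mathbb L^2(\mathbb R)$ norm of a function and for the operator norm of a matrix. We use $\lesssim$, $\gtrsim$ and $\asymp$ for relations which hold up to constant factors.

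Let $f^*(u)=\int e^{-iux}f(x)dx$. For $\delta,l>0$, set
$$\mathcal A_\delta(l)=\Big\{f\text{ density on }\mathbb R:\ \int|f^*(u)|^2(1+u^2)^\delta du\le l\Big\}.$$
In Sections 2 and 3 we assume:

**(G)** $\varepsilon\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known, possibly singular, and $\max_j\Sigma_{jj}\le v$.

For nonempty $A\subset[N]$, put
$$G_A=\operatorname{Cov}(\varepsilon_A\mid\varepsilon_{A^c}),\qquad \sigma^2(A)=\max_{i\in A}(G_A)_{ii}.$$

### 2.2. Calibration strategies

A *strategy* chooses each $d_j$ as a measurable function of $Y_1,\dots,Y_{j-1}$ and of an auxiliary random element $\omega$. This element is independent of $(X,\varepsilon)$ and its law does not depend on $f$. It may contain an independent noise record of any length. The *fixed schedule* $A$ is the strategy $d_j=\mathbb 1_{j\in A}$. An estimator is a function of $(\omega,Y_1,\dots,Y_N)$. We study
$$\mathcal R(\Sigma)=\inf_{\text{strategies}}\ \inf_{\hat f}\ \sup_{f\in\mathcal A_\delta(l)}\mathbb E\|\hat f-f\|^2 .$$

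### 2.3. Definition of the estimator

We use the restricted invertibility theorem in the version of Spielman and Srivastava (2012).

**Lemma 1.** *Let $\Gamma\neq0$ be a positive semidefinite $n\times n$ matrix. There is a nonempty set $J$ of indices such that*
$$|J|\ge\frac{\operatorname{tr}\Gamma}{8\|\Gamma\|}\qquad\text{and}\qquad\Gamma_{JJ}\succeq\frac{\operatorname{tr}\Gamma}{4n}I.$$

Their theorem, with parameter $1/2$, gives the second property with $|J|\ge\lfloor\operatorname{tr}\Gamma/(4\|\Gamma\|)\rfloor$. When this integer is zero, one takes the index of the largest diagonal entry. We deduce the following statement in Section 5.1.

**Lemma 2.** *Let $D\subset[N]$ be nonempty. Suppose that $y^\top G_Dy\le z|y|^2$ on a subspace of $\mathbb R^D$ of dimension at least $|D|/2$. Then there is a nonempty $J\subset D$ with $|J|\ge|D|/16$ and $G_J\preceq8zI$.*

Fix a nonempty $A$ and write $\sigma^2=\sigma^2(A)$. Since $\operatorname{tr}G_A\le\sigma^2|A|$, at least half of the eigenvalues of $G_A$ are at most $2\sigma^2$. Lemma 2 gives $J\subset A$ with $|J|\ge|A|/16$ and $G_J\preceq16\sigma^2I$. We use the fixed schedule $J$ and compute
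$$Z=Y_J-\mathbb E(\varepsilon_J\mid\varepsilon_{J^c})+\zeta,$$
where $\zeta\sim\mathcal N(0,16\sigma^2I-G_J)$ is simulated independently. The variables $Z_j-X_j$ are then i.i.d. $\mathcal N(0,16\sigma^2)$ and independent of $X$. For $m>0$, we take the usual spectral cutoff estimator
$$\hat f_{A,m}(x)=\frac1{2\pi}\int_{-m/4}^{m/4}e^{iux+8\sigma^2u^2}\,\frac1{|J|}\sum_{j\in J}e^{-iuZ_j}\,du.$$
By the Parseval formula, for $f\in\mathcal A_\delta(l)$,
$$\mathbb E\|\hat f_{A,m}-f\|^2\le\frac l{2\pi}\Big(\frac m4\Big)^{-2\delta}+\frac4\pi\,\frac{m\,e^{m^2\sigma^2(A)}}{|A|}.\tag{2}$$

## 3. Bounds on the $\mathbb L^2$ risk

### 3.1. The optimal risk

Define
$$\Psi(\Sigma)=1\wedge\inf_{\emptyset\ne A\subset[N],\ m>0}\Big\{m^{-2\delta}+\frac{m\,e^{m^2\sigma^2(A)}}{|A|}\Big\}.$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $\delta$, $l$ and $v$, such that for every $N\ge1$ and every noise satisfying* **(G)**,
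$$c\,\Psi(\Sigma)\le\mathcal R(\Sigma)\le C\,\Psi(\Sigma).$$
*The upper bound is reached with a fixed schedule.*

The upper bound follows from (2) and from the trivial estimator $\hat f=0$. The lower bound calls for three comments.

(1) Choosing the schedule sequentially can only improve the constant.

(2) Once the schedule is well chosen, it is enough to interpolate the noise linearly from the blanks. Using the other measurements as well, in any nonlinear way, can only improve the constant.

(3) The covariance may depend on $N$. The theorem therefore covers small errors, slow drifts and nonstationary instruments.

### 3.2. Stationary noise

We now strengthen **(G)** as follows.

**(S)** $(\varepsilon_j)_{j\in\mathbb Z}$ is a centered stationary Gaussian sequence with variance $v>0$ and known spectral density $S$, so that $\mathbb E(\varepsilon_0\varepsilon_k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}S(\lambda)d\lambda$.

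Let $\Sigma_N$ be the covariance matrix of $N$ consecutive errors, and let $\mathcal R_N=\mathcal R(\Sigma_N)$. The optimization over subsets can then be replaced by a computation of eigenvalues. For $\tau>0$, set
$$\kappa_N(\tau)=\tau\operatorname{tr}(\Sigma_N+\tau I)^{-1},\qquad 
\Phi_N=1\wedge\inf_{m,\tau>0}\Big\{m^{-2\delta}+\frac m{\kappa_N(\tau)}\exp\Big(\frac{m^2N\tau}{\kappa_N(\tau)}\Big)\Big\}.$$
The quantity $\kappa_N(\tau)$ is a smoothed count of the eigenvalues of $\Sigma_N$ below $\tau$.

**Theorem 2.** *Under* **(S)**, *we have $c\,\Phi_{2N}\le\mathcal R_N\le C\,\Phi_N$ for all $N$, where $c,C>0$ depend only on $\delta$, $l$ and $v$.*

### 3.3. The resulting rates

We say that $S$ *has zeros of order $\beta$* if $S(\lambda)\asymp\operatorname{dist}(\lambda,\mathcal Z)^\beta$ for a finite nonempty set $\mathcal Z$. Distances between frequencies are taken modulo $2\pi$.

**Proposition 1.** *Under* **(S)**, *the order of $\mathcal R_N$ as $N\to\infty$ is given by Table 1, with constants depending on $\delta$, $l$ and $S$.*

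| Spectral density | Order of $\mathcal R_N$ |
|---|---|
| $1/S$ integrable | $(\log N)^{-\delta}$ |
| zeros of order $1$ | $(\log N)^{-2\delta}$ |
| zeros of order $\beta>1$ | $N^{-2\delta/(2\delta+2\gamma+1)}$, with $\gamma=1/(\beta-1)$ |
| $S=0$ on an interval | $N^{-2\delta/(2\delta+1)}$ |

TABLE 1. Optimal rates over all calibration strategies.

In the third case, the Gaussian noise behaves like an ordinary smooth noise of regularity $1/(\beta-1)$. The rate is reached with a proportion of measurements of order $N^{-2\gamma/(2\delta+2\gamma+1)}$, so that almost all readings are blanks. In the fourth case we recover the rate of density estimation without noise. A fixed white component in the noise leads asymptotically to the first case, and Theorem 1 describes the transition when this component is small.

The next result shows that the gain comes from the position of the blanks.

**Proposition 2.** *Assume* **(S)** *with $\log S$ integrable. There is $c=c(\delta,l,S)>0$ such that, for all $M\ge0$ and $n\ge2$, with $N=M+n$ and the schedule $\{M+1,\dots,M+n\}$,*
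$$\inf_{\hat f}\sup_{f\in\mathcal A_\delta(l)}\mathbb E\|\hat f-f\|^2\ge c(\log n)^{-\delta}.$$

This applies to the first three rows of Table 1. In the third row, the number of readings needed for a given accuracy is exponential in a power of the inverse accuracy with a preliminary calibration, and polynomial with interleaved blanks.

## 4. Noise with unknown distribution

### 4.1. An oracle inequality

We now drop **(G)** and let the law of $\varepsilon$ be arbitrary. Some blanks will serve to interpolate the noise, and others to calibrate the interpolation error.

Fix a set $D\subset[N]$ of *slots*. Outside $D$ we take $d_j=0$. For $j\in D$, the $d_j$ are independent fair coins, independent of $(X,\varepsilon)$.

A *filter* $t$ consists of a set $D_t\subset D$ of size $n_t\ge1$ and, for each $j\in D_t$, of a predictor $\pi_{t,j}$ which is a function of $Y_{D^c}=\varepsilon_{D^c}$. Let $\mathcal T$ be a nonempty collection of at most $N^2$ filters. Set
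$$\hat a_t(u)=\frac2{n_t}\sum_{j\in D_t}d_je^{-iu(Y_j-\pi_{t,j})},\qquad 
\hat b_t(u)=\frac2{n_t}\sum_{j\in D_t}(1-d_j)e^{-iu(Y_j-\pi_{t,j})}.$$
The ratio $\hat a_t/\hat b_t$ is the analogue of the estimator of Neumann (1997) and Comte and Lacour (2011). We combine the filters through confidence sets for a ratio, in the manner of Fieller (1954). Let $\hat z(u)$ be the point of smallest modulus in the compact convex set
$$\Big\{z\in\mathbb C:\ |z|\le1,\ \ |\hat a_t(u)-z\hat b_t(u)|\le8\sqrt{(\log N)/n_t}\ \text{ for all }t\in\mathcal T\Big\},$$
with $\hat z(u)=0$ if this set is empty. We define
$$\tilde f(x)=\frac1{2\pi}\int_{-N}^Ne^{iux}\hat z(u)\,du.$$
Its risk depends on the noise through
$$\psi_t(u)=\frac1{n_t}\sum_{j\in D_t}e^{-iu(\varepsilon_j-\pi_{t,j})},\qquad \mathcal I(u)=\max_{t\in\mathcal T}n_t|\psi_t(u)|^2.$$

**Theorem 3.** *There is a numerical constant $C$ such that, for $N\ge2$, for every law of $\varepsilon$ and every square integrable density $f$,*
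$$\mathbb E\|\tilde f-f\|^2\le C\,\mathbb E\int_{-N}^N\Big(|f^*(u)|^2\wedge\frac{\log N}{\mathcal I(u)}\Big)du+\frac1{2\pi}\int_{|u|>N}|f^*(u)|^2du+\frac CN.$$

### 4.2. A universal schedule

Fix an infinitely differentiable real function $\chi$, supported in $(-1,1)$, with $\chi(0)=1$. Let $L=\lfloor\log_2N\rfloor$, and take $L$ consecutive segments of $[N]$ of length $N'=\lfloor N/L\rfloor$. For each $k\ge1$ such that $K=2^k\le N'/4$, put slots in the $k$-th segment at the positions $K,2K,\dots$ not exceeding $N'-K$.

For $\lambda\in\{2\pi p/N:0\le p<N\}$, the filter $t=(k,\lambda)$ uses the slots of the $k$-th segment and the predictors
$$\pi_{t,j}=-\sum_{0<|h|<K}\chi(h/K)\cos(\lambda h)\,Y_{j+h}.$$
These involve no slot, and the whole procedure depends only on $N$.

**Corollary 1.** *Let $\varepsilon$ be a centered stationary Gaussian sequence with spectral density $S(\lambda)\lesssim\operatorname{dist}(\lambda,\lambda_0)^\beta$, for some unknown $\lambda_0$ and $\beta>1$. Put $\gamma=1/(\beta-1)$. For all $\delta,l>0$ and $N$ large enough, the above procedure satisfies*
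$$\sup_{f\in\mathcal A_\delta(l)}\mathbb E\|\tilde f-f\|^2\lesssim\Big(\frac N{\log^2N}\Big)^{-2\delta/(2\delta+2\gamma+1)}.$$
*The same bound holds for a linear process with such a spectral density, if its innovations are i.i.d., centered, and have a finite moment of order $2\vee2\delta$.*

Thus the third rate of Table 1 is reached up to a logarithmic factor, from a single run and with no preliminary calibration. We do not know whether this factor is necessary. We claim neither adaptation to every covariance matrix nor a lower bound for non-Gaussian noise.

## 5. Proofs

### 5.1. Proof of Lemma 2

Let $P$ be the orthogonal projector on the given subspace. Lemma 1 gives $J\subset D$ with $|J|\ge|D|/16$ and $P_{JJ}\succeq I/8$. For $y\in\mathbb R^J$, the vector $t=P_{DJ}P_{JJ}^{-1}y$ lies in the subspace. It satisfies $t_J=y$ and $|t|^2=y^\top P_{JJ}^{-1}y\le8|y|^2$. Therefore
$$y^\top G_Jy=\operatorname{Var}(t^\top\varepsilon_D\mid\varepsilon_{J^c})\le t^\top G_Dt\le8z|y|^2.\qquad\square$$

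### 5.2. Proof of the lower bound in Theorem 1

In Sections 5.2–5.4, the number $m>1$ is defined by $m^{-2\delta}=\Psi(\Sigma)/2$. The definition of $\Psi$ then gives
$$|J|\le m^{2\delta+1}e^{m^2\sigma^2(J)}\qquad\text{for every nonempty }J\subset[N].\tag{3}$$
We must show that $\mathcal R(\Sigma)\gtrsim m^{-2\delta}$.

**5.2.1. The alternatives.** Let $f_0$ be the $\mathcal N(0,b^2)$ density. We choose $b^2\ge1\vee4v$ so large that $f_0\in\mathcal A_\delta(l/4)$.

For an integer $U\ge1$, let $\mathcal Q(U,a)$ be the set of real trigonometric polynomials
$$q(x)=\sum_{U\le|k|\le3U}\hat q_ke^{ikx}\qquad\text{with}\qquad\|q\|_\infty\le a.$$
We have $(f_0q)^*(u)=\sum_k\hat q_ke^{-b^2(u-k)^2/2}$ and $\sum_k|\hat q_k|^2\le a^2$. By the Cauchy–Schwarz inequality,
$$\int|(f_0q)^*(u)|^2(1+u^2)^\delta du\lesssim\sum_k|\hat q_k|^2\int e^{-b^2(u-k)^2/2}(1+u^2)^\delta du\lesssim a^2U^{2\delta}.$$
Hence there is $c_0\in(0,1/4]$ with the following property. For $a=c_0U^{-\delta}$ and every odd $q\in\mathcal Q(U,a)$, the function $f_q=f_0(1+q)$ belongs to $\mathcal A_\delta(l)$. The function $f_{2q}$ is also a density.

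For even $U\ge16$, consider the Fejér kernel $\varphi(x)=\big(\sin(Ux/2)/(U\sin(x/2))\big)^2$. It has degree $U-1$, and its $U$ translates by multiples of $2\pi/U$ sum to one. For $\theta\in\{0,1\}^{\mathbb Z/U\mathbb Z}$ with $\theta_k=\theta_{-k}$, set
$$p_\theta(x)=\sum_k\theta_k\,\varphi(x-2\pi k/U),\qquad q_\theta(x)=a\sin(2Ux)\,p_\theta(x).$$
Then $q_\theta$ is odd, $q_\theta\in\mathcal Q(U,a)$, and $p_\theta(2\pi k/U)=\theta_k$.

The Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), applied to $(\theta_1,\dots,\theta_{U/2})$, gives at least $2^{U/16}$ such words with mutual Hamming distances at least $U/16$. For two of them, $(p_\theta-p_{\theta'})^2$ has degree less than $2U$. Its mean over a period thus equals its mean over the $2U$ points $\pi k/U$, which is at least $1/32$. The mean of $(q_\theta-q_{\theta'})^2$ is then at least $a^2/64$, and
$$\|f_{q_\theta}-f_{q_{\theta'}}\|^2\ge2\pi f_0(\pi)^2a^2/64.\tag{4}$$

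**5.2.2. The likelihood ratio.** Let $\xi$ be a standard Gaussian vector independent of $\varepsilon$. For $B\subset[N]$ and positive numbers $s=(s_j)$, define
$$W(B,s)=\operatorname{Cov}\big(\varepsilon_B\ \big|\ \varepsilon_{B^c},\ (\varepsilon_j+\sqrt{s_j}\,\xi_j)_{j\in B}\big),\qquad w_i(B,s)=W(B,s)_{ii}.$$
We write $W(B,b^2)$ when all the $s_j$ equal $b^2$. Gaussian conditioning gives the following properties.

* **(W1)** $W(B,s)=G_B-G_B(G_B+\operatorname{diag}s)^{-1}G_B$. This matrix is continuous and nondecreasing in $s$, and $W(B,s)\preceq\operatorname{diag}s$.
* **(W2)** If $g\sim\mathcal N(0,W(A,s))$ and $B\subset A$, then $\operatorname{Cov}(g_B\mid g_{A\setminus B})=W(B,s)$. In particular, $w_i(B,s)\le w_i(A,s)$ for $i\in B$.

Fix a strategy, and let $\mathbb P_q$ be the law of $(\omega,Y)$ when $f=f_q$, with $q$ odd. The likelihood ratio is
$$L_q=\frac{d\mathbb P_q}{d\mathbb P_0}=\mathbb E_0\Big[\prod_{j\le N}(1+q(X_j))\ \Big|\ \omega,Y\Big].$$

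Let $Y^A$ denote the data that the fixed schedule $A$ would produce. By induction on time, the event that the strategy selects exactly $A$ is determined by $(\omega,Y^A)$, and $Y=Y^A$ on this event. There, conditioning on $(\omega,Y)$ amounts to conditioning on $Y^A$.

When $f=f_0$, the conditional law of $X_A$ given $Y^A$ is Gaussian, with some mean $\mu$ and with covariance $W(A,b^2)$. The other $X_j$ remain independent with density $f_0$, and $\int qf_0=0$. Consequently, if $A$ is the selected set,
$$L_q=\mathcal L(q):=\mathbb E_g\prod_{i\in A}\big(1+q(\mu_i+g_i)\big),\qquad g\sim\mathcal N(0,W(A,b^2)).\tag{5}$$

The following inequality is the core of the proof. It holds for every $A$ and every $\mu$, and so it applies to sequential strategies.

**Proposition 3.** *Assume* **(G)**, *(3) and $b^2\ge1\vee4v$. There are $K_0$ and $C_0$, depending only on $\delta$, such that for all integers $U\ge K_0m$, all $a\le U^{-\delta}$, $q\in\mathcal Q(U,a)$, $A\subset[N]$ and $\mu\in\mathbb R^A$,*
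$$\mathcal L(q)^2\le e^{C_0m}\,\mathcal L(2q).$$

**5.2.3. Conclusion.** Since $f_{2q_\theta}$ is a density, $\mathbb E_0L_{2q_\theta}=1$. Proposition 3 gives
$$\operatorname{KL}(\mathbb P_{q_\theta},\mathbb P_0)\le\log\mathbb E_0L_{q_\theta}^2\le C_0m.$$
Take for $U$ an even integer in $[K_1m,K_1m+2]$, where $K_1=K_1(\delta)\ge K_0\vee16$ is so large that $C_0m+\log2\le(U/32)\log2$. By Fano's inequality, every test between our alternatives has average error probability at least $1/2$. Together with (4), this shows that the maximal risk of any estimator is $\gtrsim a^2\asymp m^{-2\delta}$. The constants depend only on $\delta$, $l$ and $v$. $\square$

### 5.3. Three lemmas

The first lemma says that, under (3), few errors can be predicted accurately, even with the help of noisy observations of the others.

**Lemma 3.** *Under (3), for every $B\subset[N]$ and all positive $s$,*
$$\sum_{i\in B:\ w_i(B,s)\le s_i/4}e^{-64m^2w_i(B,s)}\le32\,m^{2\delta+1}.$$

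*Proof.* For $x>0$, let $D=D(x)=\{i\in B:w_i(B,s)\le x\wedge s_i/4\}$, and suppose that $D\neq\emptyset$. Put $s_i'=s_i\wedge4x$. By (W1) and (W2), $w_i(D,s')\le s_i'/4$ for $i\in D$.

Let $\Delta=\operatorname{diag}(s'_i)_{i\in D}$ and $H=\Delta^{-1/2}G_D\Delta^{-1/2}$. The matrix
$$H(I+H)^{-1}=\Delta^{-1/2}W(D,s')\Delta^{-1/2}$$
has trace at most $|D|/4$. So at least half of the eigenvalues of $H$ are at most $1$. Thus $y^\top G_Dy\le y^\top\Delta y\le4x|y|^2$ on a subspace of dimension at least $|D|/2$.

Lemma 2 gives a set $J$ with $|J|\ge|D|/16$ and $\sigma^2(J)\le32x$. By (3),
$$|D(x)|\le16\,m^{2\delta+1}e^{32m^2x}.$$
The sum to be bounded equals $\int_0^\infty64m^2e^{-64m^2x}|D(x)|\,dx$, and the result follows. $\square$

**Lemma 4.** *If $q\in\mathcal Q(U,a)$ and $g\sim\mathcal N(0,w)$, then $\sup_x|\mathbb Eq(x+g)|\le2a\,e^{-U^2w/4}$.*

*Proof.* Put $y=U^2w$. The bound is trivial if $y<1$. Otherwise, $u\mapsto e^{-wu^2/2}$ is convex and decreasing on $[U,\infty)$. Extend it to $[0,U]$ by its tangent at $U$, and then to $\mathbb R$ by symmetry. By Pólya's criterion, the extension is the Fourier transform of a symmetric positive measure $\nu$ of mass $(1+y)e^{-y/2}\le2e^{-y/4}$. The frequencies of $q$ have modulus at least $U$, so $\mathbb Eq(x+g)=(q*\nu)(x)$. $\square$

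The last lemma is in the spirit of the second order Poincaré inequalities of Chatterjee (2009).

**Lemma 5.** *Let $\xi$ be a standard Gaussian vector. Let $H$ be a bounded $C^2$ function with $|\nabla H|\le\alpha_1$ and $\|\nabla^2H\|\le\alpha_2$ everywhere. Then*
$$\Big|\log\mathbb Ee^{H(\xi)}-\mathbb EH(\xi)-\tfrac12\operatorname{Var}H(\xi)\Big|\le2\alpha_1^2\alpha_2.$$

*Proof.* Set $V(x)=\int_0^1\mathbb E\nabla H(tx+\sqrt{1-t^2}\,\xi)\,dt$. The classical Gaussian covariance identity reads
$$\operatorname{Cov}(H(\xi),F(\xi))=\mathbb E\langle V(\xi),\nabla F(\xi)\rangle.$$
The function $\Gamma=\langle V,\nabla H\rangle$ is bounded by $\alpha_1^2$ and is $(3\alpha_1\alpha_2/2)$-Lipschitz, and $\mathbb E\Gamma(\xi)=\operatorname{Var}H(\xi)$.

Let $\ell(t)=\log\mathbb Ee^{t(H-\mathbb EH)}\ge0$, and let $\mathbb E_t$ denote expectation under the law tilted by $e^{tH}$. The identity with $F=e^{tH}$ gives $\ell'(t)=t\,\mathbb E_t\Gamma$. For $t\in[0,1]$, the Kullback divergence of the tilted law from the Gaussian law is $t\ell'(t)-\ell(t)\le\alpha_1^2$.

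By the Gaussian transport inequality (Talagrand (1996)), a change of law with divergence $k$ changes the mean of a $1$-Lipschitz function by at most $\sqrt{2k}$. Hence $|\mathbb E_t\Gamma-\mathbb E\Gamma|\le3\alpha_1^2\alpha_2/\sqrt2$. Integrating $\ell'$ over $[0,1]$ gives the result. $\square$

### 5.4. Proof of Proposition 3

Here all constants depend only on $\delta$, and we may assume $A\ne\emptyset$. Fix an integer $r\ge2$ with $(2\delta+1)/(r-1)\le\delta/2$, and put $\Lambda=1+8\delta\log U$. We choose $K_0$ so large that $U\ge K_0m$ implies
$$U^2\ge256\,r\,m^2,\qquad 8a\le2^{-r},\qquad \Lambda U^{-2}\le1.$$
For $h\in\{q,2q\}$ and $E\subset A$, write $h_i=h(\mu_i+g_i)$ and $\mathcal L_E(h)=\mathbb E\prod_{i\in E}(1+h_i)$.

We first remove the coordinates which hardly affect the product. We then reduce the covariance of $g$, and finally expand the logarithm of the product to the second order.

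**5.4.1. Removing most of the coordinates.** For $i\in A$ and $T\subset A\setminus\{i\}$, let
$$F_i(T)=\exp\big(-U^2\operatorname{Var}(g_i\mid g_T)/4\big).$$
This is a nondecreasing function of $T$. Let $e_i$ be its expectation when each element of $A\setminus\{i\}$ is put in $T$ independently with probability $2^{-r}$.

We claim that, for $E\subset A\setminus\{i\}$,
$$|\mathcal L_{E\cup\{i\}}(h)-\mathcal L_E(h)|\le4a\,e_i\,\mathcal L_E(h).\tag{6}$$
Write $1+h_j=(1-2a)+(h_j+2a)$, where both terms are nonnegative, and expand the product over $E$. Lemma 4 gives $|\mathbb E(h_i\mid g_T)|\le4aF_i(T)$. The left-hand side of (6) is therefore at most
$$4a\sum_{T\subset E}F_i(T)(1-2a)^{|E\setminus T|}\,\mathbb E\prod_{j\in T}(h_j+2a).$$
With $p_j=(h_j+2a)/(1+h_j)$, this equals
$$4a\,\mathbb E\Big[\prod_{j\in E}(1+h_j)\sum_{T\subset E}F_i(T)\prod_{j\in T}p_j\prod_{j\in E\setminus T}(1-p_j)\Big].$$
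Since $0\le p_j\le8a\le2^{-r}$ and $F_i$ is nondecreasing, the inner sum is at most $e_i$. This proves (6).

To bound the $e_i$, we use a standard device for increasing events (see Grimmett (1999), Chapter 2). A random set with inclusion probability $2^{-r}$ is the intersection of $r$ independent uniform random subsets $T_1,\dots,T_r$. By monotonicity, $F_i(\bigcap_kT_k)\le\prod_kF_i(T_k)^{1/r}$. Taking expectations gives $e_i^{1/r}\le\mathbb E[F_i(T_1)^{1/r}]$.

Let $B$ be a uniform random subset of $A$. Given $i\in B$, the set $A\setminus B$ has the law of $T_1$. So (W2) yields
$$\sum_{i\in A}e_i^{1/r}\le2\,\mathbb E\sum_{i\in B}\exp\Big(-\frac{U^2w_i(B,b^2)}{4r}\Big)\le Q:=64\,m^{2\delta+1}.$$
The last step is Lemma 3. It covers all the indices, because $w_i(B,b^2)\le v\le b^2/4$.

The $k$-th largest $e_i$ is thus at most $(Q/k)^r$. Put
$$n'=\lceil Q^{r/(r-1)}\rceil\lesssim m^{1+5\delta/2}.$$
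Let $A'$ consist of the indices of the $n'$ largest $e_i$, with $A'=A$ if $|A|\le n'$. Then $\sum_{i\in A\setminus A'}e_i\le Q^r(n')^{1-r}\le1$. Adding these indices one by one and using (6), we obtain
$$|\log\mathcal L(h)-\log\mathcal L_{A'}(h)|\le8a\le1.$$
It remains to prove that
$$\mathcal L_{A'}(q)^2\le e^{Cm}\mathcal L_{A'}(2q).\tag{7}$$
Since $a\le U^{-\delta}$, $U\ge m$ and $e^{-\Lambda/16}\le U^{-\delta/2}$, we have
$$a^2m^{2\delta+1}\le m,\qquad a^3\Lambda^2n'\lesssim m,\qquad a^2n'e^{-\Lambda/16}\lesssim m.\tag{8}$$

**5.4.2. Reducing the covariance.** By (W1) and Brouwer's theorem, there is $s\in[U^{-2},\Lambda U^{-2}]^A$ such that
$$s_i=\big(4w_i(A,s)\vee U^{-2}\big)\wedge\Lambda U^{-2}\qquad\text{for all }i\in A.\tag{9}$$
Put $W=W(A,s)$ and $w_i=W_{ii}$. As $s_i\le1\le b^2$, we have $W\preceq W(A,b^2)$. Hence $g$ is distributed as $g'+g''$, where $g'\sim\mathcal N(0,W)$ and $g''$ is an independent Gaussian vector.

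Suppose that (7) holds with $g'$ in place of $g$, for every $\mu$. Applying it at $\mu+g''$ and using Jensen's inequality gives (7) for $g$. We may therefore assume from now on that $g\sim\mathcal N(0,W)$. Note that $\|W\|\le\Lambda U^{-2}$.

**5.4.3. Second order expansion.** Write $g=W^{1/2}\xi$ and $H(\xi)=\sum_{i\in A'}\log(1+h_i)$. Bernstein's inequality gives $\|q^{(k)}\|_\infty\le a(3U)^k$. Hence
$$|\nabla H|^2\lesssim a^2\Lambda n',\qquad\|\nabla^2H\|\lesssim a\Lambda.$$
All sums over $i$ below run over $A'$. A Taylor expansion gives
$$\mathbb EH=\sum_i\mathbb Eh_i-\frac12\sum_i\mathbb Eh_i^2+O(a^3n').$$
The gradients of $\sum_ih_i$ and of $H-\sum_ih_i$ have norms $O(a\sqrt{\Lambda n'})$ and $O(a^2\sqrt{\Lambda n'})$ respectively. By the Gaussian Poincaré inequality,
$$\operatorname{Var}H=\operatorname{Var}\Big(\sum_ih_i\Big)+O(a^3\Lambda n').$$
Lemma 5 and (8) now give
$$\log\mathcal L_{A'}(h)=\sum_i\mathbb Eh_i-\tfrac12\mathcal D(h)+O(m),\qquad \mathcal D(h)=\sum_i\mathbb Eh_i^2-\operatorname{Var}\Big(\sum_ih_i\Big).$$
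The first term is linear in $h$, and $\mathcal D(2q)=4\mathcal D(q)$. Therefore
$$2\log\mathcal L_{A'}(q)-\log\mathcal L_{A'}(2q)=\mathcal D(q)+O(m).$$
It is now enough to show that $\mathcal D(q)\le Cm$.

**5.4.4. Study of $\mathcal D(q)$.** Let $\bar w_i=w_i\vee(U^{-2}/4)$ and $\rho_{ij}=W_{ij}/\sqrt{\bar w_i\bar w_j}$. By (9), $s_i\le4\bar w_i$. So (W1) gives $0\preceq\rho\preceq4I$. As $\rho_{ii}\le1$, it follows that
$$\sum_j\rho_{ij}^2=(\rho^2)_{ii}\le4.\tag{10}$$

Put $c_{k,i}=\bar w_i^{k/2}\,\mathbb Eq^{(k)}(\mu_i+g_i)/\sqrt{k!}$. Mehler's formula, which is checked directly on complex exponentials, gives $\mathbb E(q_iq_j)=\sum_{k\ge0}c_{k,i}c_{k,j}\rho_{ij}^k$. Thus
$$\mathcal D(q)=\sum_ic_{0,i}^2-\sum_{k\ge1}\ \sum_{i\ne j\in A'}c_{k,i}c_{k,j}\rho_{ij}^k.$$
Since $\rho\succeq0$, the contribution of $k=1$ is at most $\sum_ic_{1,i}^2$.

Let $t_i=\frac12\vee\max_{j\ne i}|\rho_{ij}|\in[\frac12,1]$. For $k\ge2$, we use $2|c_{k,i}c_{k,j}|\le c_{k,i}^2+c_{k,j}^2$ and (10). The contribution of $k$ is then at most $4\sum_ic_{k,i}^2t_i^{k-2}$. Altogether,
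$$\mathcal D(q)\le16\sum_i\sum_{k\ge0}c_{k,i}^2t_i^k.\tag{11}$$

Define $\tilde w_i=w_i\wedge\min_{j\in A\setminus\{i\}}\operatorname{Var}(g_i\mid g_j)$. We claim that
$$\sum_{k\ge0}c_{k,i}^2t_i^k\lesssim a^2e^{-U^2\tilde w_i/4}.\tag{12}$$
If $w_i<U^{-2}/4$, then $c_{k,i}^2\le a^2(9/4)^k/k!$, and (12) follows.

Otherwise $\bar w_i=w_i$. Split $g_i$ into independent Gaussian parts of variances $t_iw_i$ and $(1-t_i)w_i$. By Mehler's formula, the sum in (12) is the second moment of the conditional expectation of $q_i$ given the first part. By Lemma 4, it is at most $4a^2e^{-U^2(1-t_i)w_i/2}$. Moreover $(1-t_i)w_i\ge\tilde w_i/2$. This is clear if $t_i=1/2$. If $t_i=|\rho_{ij}|$, it follows from
$$2(1-t_i)w_i\ge(1-\rho_{ij}^2)w_i=w_i-W_{ij}^2/\bar w_j\ge\operatorname{Var}(g_i\mid g_j).$$
This proves (12).

Finally we sum over $i$. The indices with $\tilde w_i>\Lambda U^{-2}/4$ contribute at most $n'e^{-\Lambda/16}$ to $\sum_ie^{-U^2\tilde w_i/4}$. For any other index, (9) gives $s_i\ge4w_i\wedge\Lambda U^{-2}\ge4\tilde w_i$.

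Let $B$ again be a uniform random subset of $A$. With probability at least $1/4$, it contains $i$ and omits a given minimizing index $j$ in the definition of $\tilde w_i$, if there is one. On this event, (W2) gives $w_i(B,s)\le\tilde w_i\le s_i/4$. Hence, by Lemma 3,
$$\sum_ie^{-U^2\tilde w_i/4}\le n'e^{-\Lambda/16}+4\,\mathbb E\sum_{i\in B:\ w_i(B,s)\le s_i/4}e^{-64m^2w_i(B,s)}\le n'e^{-\Lambda/16}+128\,m^{2\delta+1}.$$
With (11), (12) and (8), we obtain $\mathcal D(q)\le Cm$. This proves (7) and Proposition 3. $\square$

### 5.5. Proof of Theorem 2

By Theorem 1, it suffices to show that $\Phi_{2N}\lesssim\Psi(\Sigma_N)\lesssim\Phi_N$. For $\tau>0$, let $\Gamma=(\Sigma_N+\tau I)^{-1}$. For nonempty $A$ and $y\in\mathbb R^A$, we have
$$y^\top G_Ay=\min_{t_A=y}t^\top\Sigma_Nt,\qquad y^\top(\Gamma_{AA})^{-1}y=\min_{t_A=y}t^\top(\Sigma_N+\tau I)t.\tag{13}$$

*Upper bound.* Since $\|\Gamma\|\le1/\tau$, Lemma 1 gives $J$ with $|J|\ge\kappa_N(\tau)/8$ and $\Gamma_{JJ}\succeq\kappa_N(\tau)(4N\tau)^{-1}I$. By (13), $\sigma^2(J)\le4N\tau/\kappa_N(\tau)$. Using the pair $(J,m/2)$ in the definition of $\Psi$ gives $\Psi(\Sigma_N)\lesssim\Phi_N$.

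*Lower bound.* Fix a nonempty $A$ and put $x=\sigma^2(A)$. Under **(S)** all the covariance matrices are nonsingular. Thus $x>0$, and we can choose $\tau$ such that $\kappa_{2N}(\tau)=|A|/8$. Then $\Sigma_{2N}$ has at most $|A|/4$ eigenvalues below $\tau$. By interlacing, the same holds for $\Sigma_N$.

The minimizer $t(y)$ in the first formula of (13) is linear in $y$. Moreover $y^\top G_Ay\le2x|y|^2$ on a subspace of dimension at least $|A|/2$. Within this subspace, require that $t(y)$ be orthogonal to the eigenvectors of $\Sigma_N$ with eigenvalues below $\tau$. This leaves a subspace of dimension at least $|A|/4$, on which
$$y^\top(\Gamma_{AA})^{-1}y\le2\,t(y)^\top\Sigma_Nt(y)\le4x|y|^2.$$
So $\operatorname{tr}\Gamma_{AA}\ge|A|/(16x)$, and $\Gamma_{ii}\ge1/(16x)$ for some $i$.

By (13) for singletons and by stationarity, the diagonal entries of $(\Sigma_{2N}+\tau I)^{-1}$ with indices $i,\dots,i+N$ are all at least $\Gamma_{ii}$. Hence $2N\tau/\kappa_{2N}(\tau)\le32x$. Using the pair $(m/6,\tau)$ in the definition of $\Phi_{2N}$ gives $\Phi_{2N}\lesssim m^{-2\delta}+me^{m^2x}/|A|$ for every $m>0$. $\square$

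### 5.6. Proof of Proposition 1

**5.6.1. Lower bounds.** Let $p=p(\tau)=(2\pi)^{-1}\int_{-\pi}^\pi\tau/(S+\tau)\le1$. The Cauchy–Schwarz inequality in the frequency domain gives $t_i^2\le(p/\tau)\,t^\top(\Sigma_{2N}+\tau I)t$ for all $t$ and $i$. Hence $\kappa_{2N}(\tau)\le2Np$, and Theorem 2 yields
$$\mathcal R_N\gtrsim1\wedge\inf_{m,\tau>0}\Big\{m^{-2\delta}+\frac{m\,e^{m^2\tau/p}}{2Np}\Big\}.\tag{14}$$
If the expression in braces is less than $1$, then $m>1$, $2Np>1$ and $m^2\tau/p\le\log(2N)$. We treat the four cases in turn.

* If $1/S$ is integrable, then $\tau/p\gtrsim1$. So $m^2\lesssim\log N$.
* For zeros of order $1$, we have $p\lesssim\tau\log(e+1/\tau)$. The condition $2Np>1$ forces $\tau\gtrsim N^{-2}$. So $\tau/p\gtrsim1/\log N$ and $m\lesssim\log N$.
* For zeros of order $\beta>1$, we have $p\lesssim\tau^{1/\beta}$, that is, $\tau/p\gtrsim p^{1/\gamma}$. As $e^y\gtrsim y^\gamma$, the expression in (14) is $\gtrsim m^{-2\delta}+m^{2\gamma+1}/N$.
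* In the last case, we only use $e^{m^2\tau/p}/p\ge1$.

The four lower bounds follow.

**5.6.2. Upper bounds.** We apply Theorem 1. In the first case, take $A=[N]$ and $m^2=(\log N)/(2v)$.

Next let $\lambda_0$ be a zero of order $\beta$. With $\chi$ as in Section 4.2, put
$$e_j^{(K)}=\sum_h\chi(h/K)\cos(\lambda_0h)\,\varepsilon_{j+h}.$$
Let $d(\lambda)$ be the distance from $\lambda$ to $\{\pm\lambda_0\}$. Since $S$ is even, $S\lesssim d^\beta$. By Poisson summation, the transfer function $\Theta_K$ of this filter satisfies $|\Theta_K|\le C_kK(1+Kd)^{-k}$ for every $k$. Hence
$$\operatorname{Var}e_j^{(K)}=\frac1{2\pi}\int_{-\pi}^{\pi}|\Theta_K|^2S\lesssim K^{1-\beta}.\tag{15}$$

For $K\le N/4$, let $A_K$ be the set of multiples of $K$ in $[1,N-K]$. Then $|A_K|\ge N/(2K)$. For $j\in A_K$, the difference $e_j^{(K)}-\varepsilon_j$ involves only times in $A_K^c$. So $\sigma^2(A_K)\lesssim K^{1-\beta}$. If $\beta>1$, the choices $m=N^{1/(2\delta+2\gamma+1)}$ and $K=\lceil m^{2\gamma}\rceil$ give the announced rate.

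If $\beta=1$, the same bound on the transfer functions gives $|\operatorname{Cov}(e_j^{(K)},e_j^{(K')})|\lesssim K/K'$ for $K\le K'$. The average of $e_j^{(2)},e_j^{(4)},\dots,e_j^{(2^k)}$ therefore has variance $O(1/k)$, and $\sigma^2(A_{2^k})\lesssim1/k$. Take $2^k\asymp\sqrt N$ and $m=c\log N$ with $c$ small.

Finally, suppose that $S$ vanishes near $\lambda_0$. Replace $\chi$ by a real Schwartz function with compactly supported Fourier transform, equal to $1$ at $0$ and to $0$ at the other integers. The product of $\sin(\pi x)/(\pi x)$ and a suitably normalized band-limited Schwartz function has these properties. For a fixed large $K$, we then have $\Theta_KS=0$, so $e_j^{(K)}=0$ almost surely. The sum truncated to $|h|\le N/3$ has variance $O(N^{-2})$.

Let $A$ be the set of multiples of $K$ in $(N/3,2N/3]$. Then $|A|\asymp N$ and $\sigma^2(A)\lesssim N^{-2}$. We conclude with $m=N^{1/(2\delta+1)}$. $\square$

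### 5.7. Proof of Proposition 2

Since $\log S$ is integrable, the noise has a Wold representation $\varepsilon_j=\sum_{k\ge0}\alpha_k\eta_{j-k}$. Here $\eta$ is a standard Gaussian white noise, $\alpha_0\ne0$ and $\sum_k\alpha_k^2=v$.

Use (5) with $A=\{M+1,\dots,M+n\}$. By (W2), the variance of $g_i$ given the earlier coordinates of $g$ is the variance of $\varepsilon_i$ given $(\varepsilon_j)_{1\le j<i}$ and $(\varepsilon_j+b\xi_j)_{i\le j\le N}$. It can only decrease if all the $\eta_k$, $k\ne i$, are also given. The remaining observations of $\eta_i$ are then $\alpha_{j-i}\eta_i+b\xi_j$. So this variance is at least
$$w=\frac{\alpha_0^2}{1+v/b^2}>0.$$

Take $q(x)=a\sin(Ux)$, with $U=\lceil(2\log n/w)^{1/2}\rceil$ and $a=c_0U^{-\delta}$. We telescope the product (5) in time order and condition each term on the earlier coordinates. This gives
$$|L_q-1|\le a\,e^{-U^2w/2}\sum_{i\in A}\mathbb E_g\prod_{j\in A,\ j<i}\big(1+q(\mu_j+g_j)\big).$$
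Each term of the sum has expectation $1$ under $\mathbb P_0$. Hence $\mathbb E_0|L_q-1|\le a\le1/4$.

Both $f_0$ and $f_q$ belong to $\mathcal A_\delta(l)$, and $\|f_q-f_0\|^2\gtrsim a^2\asymp(\log n)^{-\delta}$. Le Cam's two-point bound ends the proof. $\square$

### 5.8. Proof of Theorem 3

Fix $u$, condition on $\varepsilon$, and put $x_t=8\sqrt{(\log N)/n_t}$. The variables $\hat a_t-f^*\hat b_t$ and $\hat b_t$ are averages of $n_t$ independent complex variables of modulus at most $2$. Their means are $0$ and $\psi_t$ respectively.

Apply Hoeffding's inequality to real and imaginary parts. Each of the two variables deviates from its mean by more than $x_t$ with probability at most $4e^{-n_tx_t^2/16}=4N^{-4}$. So, outside an event of probability at most $8N^{-2}$, no such deviation occurs for any $t\in\mathcal T$.

In that case, $f^*(u)$ belongs to the set which defines $\hat z(u)$. It follows that $|\hat z-f^*|\le2|f^*|$, and that $|\hat z-f^*|\,|\hat b_t|\le2x_t$ for all $t$. If $|\psi_t|\ge2x_t$, then $|\hat b_t|\ge|\psi_t|/2$, and so $|\hat z-f^*|\le4x_t/|\psi_t|$. If $|\psi_t|<2x_t$, this last bound is trivial because $|\hat z-f^*|\le2$. Therefore
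$$\mathbb E\big(|\hat z(u)-f^*(u)|^2\mid\varepsilon\big)\le\Big(4|f^*(u)|^2\wedge\frac{1024\log N}{\mathcal I(u)}\Big)+\frac{32}{N^2}.$$
We integrate over $[-N,N]$ and apply the Parseval formula. $\square$

### 5.9. Proof of Corollary 1

Let $m=(N/\log^2N)^{1/(2\delta+2\gamma+1)}$. For $N$ large, the collection contains a filter $t=(k,\lambda)$ with $m^{2\gamma}\le K=2^k<2m^{2\gamma}$ and $\operatorname{dist}(\lambda,\lambda_0)\le\pi/N$. For this filter, $n_t\gtrsim N/(K\log N)$.

Since $\operatorname{dist}(\lambda,\lambda_0)\le\pi/K$, the computation leading to (15) still applies. It gives $\operatorname{Var}(\varepsilon_j-\pi_{t,j})\lesssim K^{1-\beta}\le m^{-2}$. Put
$$V=\frac1{n_t}\sum_{j\in D_t}(\varepsilon_j-\pi_{t,j})^2.$$
The $\mathbb L^{2\vee2\delta}$ norm of each residual is bounded by a constant times its standard deviation. This is clear in the Gaussian case, and follows from the Marcinkiewicz–Zygmund inequality for linear processes. By Jensen's inequality, $\mathbb EV^\delta\lesssim m^{-2\delta}$.

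For $|u|\le m\wedge V^{-1/2}$, we have $|\psi_t(u)|\ge1-u^2V/2\ge1/2$, and so $\mathcal I(u)\ge n_t/4$. In Theorem 3, we use the term $(\log N)/\mathcal I(u)$ on this interval and the term $|f^*(u)|^2$ elsewhere. We obtain
$$\mathbb E\|\tilde f-f\|^2\lesssim\frac{m\log N}{n_t}+m^{-2\delta}+\mathbb EV^\delta+\frac1N\lesssim\frac{m^{2\gamma+1}\log^2N}N+m^{-2\delta}.$$
Both terms on the right equal $m^{-2\delta}$. $\square$
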